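# A sharp relaxation threshold for the stopping test of the asynchronous global-local coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous Global/Local coupling of El Kerim, Gosselet and Magoulès stops when a residual assembled from reactions of different ages is small. This paper determines how far the relaxation can be raised before that test becomes wrong, for symmetric positive definite problems with bounded delays and a synchronous first iteration. We give a threshold $\omega_{\rm stop}$, defined by generalized eigenvalue problems in which each patch is weighted according to its own delay. Up to this threshold, the assembled and true residuals, measured in the dual energy norm of the Global model, agree within a factor $2+\sqrt2$ at every iteration. For every problem satisfying a non-degeneracy condition, there are relaxations arbitrarily close above the threshold, and loads, for which the assembled residual vanishes at a wrong solution. The iteration itself converges for all $\omega<2\omega_{\rm stop}$. For a common delay bound, we also find the exact exponential order of the worst error left by a premature stop just above the threshold.

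## 1 Introduction

Large structures are commonly analyzed with a coarse model, corrected in a few zones by detailed patches. The Global/Local coupling [1] reconciles these descriptions by iterating on an interface load, which requires almost no change to existing software. El Kerim, Gosselet and Magoulès [2] made it asynchronous and studied its convergence for a small enough relaxation $\omega$. In their experiments, $\omega$ is either set to 1 or tuned by hand.

Deciding when to stop is a classical difficulty of asynchronous iterations. Exact answers rely on dedicated protocols or snapshots [3, 4]. Cheaper tests, which combine contributions of different ages, are considered in [5, 6]. The position taken in [2] is that no protocol is needed: the Global model assembles a residual anyway, so the synchronous test can be kept. However, this residual only measures the balance of reactions computed from *different* Dirichlet data. Such reactions can cancel while all of them are wrong.

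Our study finds the range of relaxations for which the test is justified. Theorem 1 shows that the test is reliable for $\omega\le\omega_{\rm stop}$, with a constant independent of the meshes, the materials, the number of patches and the delays. Theorem 2 shows that this interval cannot be extended for any individual problem at which a certain eigenvalue is differentiable, for instance simple. When all subdomains have the same delay bound $D$, that condition always holds and

$$\omega_{\rm stop}=\frac{D^D}{(D+1)^{D+1}\,\alpha_{\max}},$$

where $\alpha_{\max}$ is the largest eigenvalue of the preconditioned problem. For every larger relaxation, a bar with two patches produces $D$ consecutive zero residuals at a wrong solution (Theorem 3). Theorem 4 measures the resulting error near the threshold.

The number $D^D/(D+1)^{D+1}$ is the classical oscillation threshold of the scalar delay recurrence [7]. The closest theory for systems is that of small delays, due to Ryabov and Driver [8]. It limits the decay of solutions under conditions on sums of norms of the coefficients, and such sums grow here with the number of patches. We use instead one matrix inequality, analogous to the overdamping condition for matrix pencils [9], and a weighted Hardy inequality extends its reach to arbitrary time-varying delays. To our knowledge, neither the equivalence of the two residuals nor the optimality of its range was known.

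Section 2 sets up the iteration, Section 3 studies the stopping test, and Section 4 treats the case of a common delay bound.

## 2 The asynchronous global/local coupling

### 2.1 Principle of the method

We use the condensed formulation of [2], with $n$ interface unknowns. The Global Schur complement $S^G$ is symmetric positive definite. Subdomain $s$ contributes a nonzero symmetric positive semidefinite matrix $\hat S^s$, its Fine Schur complement transferred to the Global interface. The sum $S^F=\sum_s\hat S^s$ is positive definite. The Reference interface load $\hat p$ solves

$$S^F(S^G)^{-1}\hat p+\hat b=0,$$

where $\hat b$ is determined by the loads and can be any vector.

Starting from $p_0=0$, the coupling computes the Global solution $u_j=(S^G)^{-1}(b^G+p_j)$ and

$$r_j=-\sum_s\hat S^s(S^G)^{-1}p_{j-\sigma(s,j)}-\hat b,\qquad p_{j+1}=p_j+\omega r_j. \tag{1}$$

A *schedule* is any choice of integer delays with

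$$0\le\sigma(s,j)\le\min(D_s,j).$$

Thus the first residual is assembled once every patch has answered. If the complement domain $s=0$ exists, it has $D_0=0$. We assume $D=\max_sD_s\ge1$. The *steady schedule* is $\sigma(s,j)=\min(D_s,j)$.

The algorithm tests the *assembled residual* $r_j$. The accuracy of $u_j$ is given by the *true residual*

$$\rho_j=-S^F(S^G)^{-1}p_j-\hat b .$$

Note that $\rho_0=r_0$. Both are measured in the norm $\|r\|^2=r^T(S^G)^{-1}r$.

### 2.2 Critical relaxation

For $0<\lambda\le1$, let $\alpha(\lambda)$ be the largest generalized eigenvalue of the pair $\big(\sum_s\lambda^{-D_s}\hat S^s,\ S^G\big)$, and let $\alpha_{\max}=\alpha(1)$. We define

$$\omega_{\rm stop}=\max_{0<\lambda<1}\frac{1-\lambda}{\alpha(\lambda)}. \tag{2}$$

The quotient tends to zero at both ends of the interval, so it has a maximizer $\lambda_*$. If all $D_s$ equal $D$, then

$$\lambda_*=\frac D{D+1},\qquad \omega_{\rm stop}=\frac{a_D}{\alpha_{\max}},\qquad a_D=\frac{D^D}{(D+1)^{D+1}}.$$

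With the Cholesky factorization $S^G=LL^T$, set

$$H_s=\omega L^{-1}\hat S^sL^{-T},\quad x_j=L^{-1}(p_j-\hat p),\quad v_j=-\omega L^{-1}r_j,\quad g_j=-\omega L^{-1}\rho_j,$$

and $H=\sum_sH_s$. We write $|w|$ for the Euclidean norm and $|w|_s^2=w^TH_sw$. Then $|v_j|=\omega\|r_j\|$, $|g_j|=\omega\|\rho_j\|$, and

$$x_{j+1}=x_j-v_j,\qquad v_j=\sum_sH_sx_{j-\sigma(s,j)},\qquad g_j=Hx_j. \tag{3}$$

We put $v_j=0$ for $j<0$. The two residuals are linked by

$$g_j=v_j-\sum_{k=1}^DY_{j,k}v_{j-k},\qquad 0\preceq Y_{j,k}=\sum_{s:\,\sigma(s,j)\ge k}H_s\preceq H. \tag{4}$$

Finally, with $\gamma=\omega/\omega_{\rm stop}$, definition (2) gives

$$\sum_s\lambda_*^{-D_s}H_s\preceq\gamma(1-\lambda_*)I. \tag{5}$$

### 2.3 Convergence of the iteration

We first check that convergence is not at stake near $\omega_{\rm stop}$. Iteration (3) is an incremental aggregated gradient method. The following is the usual energy argument for such methods (see [10]), written in the seminorms of the patches.

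Let $W_j=\frac12x_j^THx_j$. By (4),

$$W_{j+1}-W_j=-g_j^Tv_j+\tfrac12\sum_s|v_j|_s^2\le-|v_j|^2+\tfrac12\sum_s\Big((D_s+1)|v_j|_s^2+\sum_{k=1}^{D_s}|v_{j-k}|_s^2\Big).$$

Summing over $j$ shows that $\sum_j|v_j|^2$ is finite whenever

$$\sum_s(2D_s+1)H_s\prec2I. \tag{6}$$

In that case $g_j\to0$ by (4), for every schedule. The inequality of arithmetic and geometric means gives

$$(2D_s+1)\lambda_*^{D_s}\le\sum_{i=0}^{2D_s}\lambda_*^i<\frac1{1-\lambda_*}. \tag{7}$$

Hence (5) implies (6) when $\gamma<2$: **the iteration converges for all $0<\omega<2\omega_{\rm stop}$.**

## 3 Stopping test

### 3.1 Reliability proof of the test

The aim is to bound the whole past of the iteration by one present residual. In this subsection we write $\lambda=\lambda_*$.

#### 3.1.1 Tools for the reliability study

Call a vector *admissible at iteration $i$* if it has the form $\sum_sH_sx_{t_s}$ with $\max(0,i-D_s)\le t_s\le i$. Both $v_i$ and $g_i$ are admissible at iteration $i$.

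Fix $\omega>0$, a schedule, an index $j$, and a vector $f$ admissible at iteration $j$. For $k\in\mathbb Z$, define

$$Z_{s,k}=\sum_{l=\max(0,\,j-k-D_s)}^{j-1}|v_l|_s,\qquad c_s=\gamma(1-\lambda)\lambda^{D_s},\qquad B_k=\Big(\sum_sc_sZ_{s,k}^2\Big)^{1/2}.$$

Empty sums are zero, so $B_k=0$ for $k\le-D$. Inequality (5) says that $\sum_sH_s/c_s\preceq I$. We use it twice.

First, let $f'$ be admissible at iteration $j-k$, with $0\le k\le j$. The indices $t_s$ of $f$ and $t'_s$ of $f'$ both lie between $\max(0,j-k-D_s)$ and $j$. Hence $|x_{t'_s}-x_{t_s}|_s\le Z_{s,k}$. For a unit vector $w$,

$$w^T(f'-f)\le\sum_s|w|_sZ_{s,k}\le\Big(\sum_s\frac{|w|_s^2}{c_s}\Big)^{1/2}B_k\le B_k.$$

With $\phi_k=\lambda^k(|f|+B_k)$, this yields

$$\lambda^k|f'|\le\phi_k. \tag{8}$$

Second, $Z_{s,k}-Z_{s,k-1}$ equals $|v_{j-k-D_s}|_s$ if $1\le k+D_s\le j$, and is zero otherwise. The triangle inequality gives $(B_k-B_{k-1})^2\le\sum_sc_s(Z_{s,k}-Z_{s,k-1})^2$. Shifting the summation index by $D_s$ in each subdomain, we obtain

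$$\sum_{k\in\mathbb Z}\lambda^{2k}(B_k-B_{k-1})^2\le\sum_{k=1}^j\lambda^{2k}\sum_sc_s\lambda^{-2D_s}|v_{j-k}|_s^2\le\gamma^2(1-\lambda)^2\sum_{k=1}^j\lambda^{2k}|v_{j-k}|^2. \tag{9}$$

The matrices and the schedule have now disappeared, and it remains to bound the left side of (9) from below. Since $B_0=\sum_{k\le0}(B_k-B_{k-1})$, the Cauchy–Schwarz inequality shows that the terms with $k\le0$ add up to at least

$$(1-\lambda^2)B_0^2\ge2\lambda(1-\lambda)B_0^2.$$

A term with $k\ge1$ equals

$$(\phi_k-\lambda\phi_{k-1})^2=(1-\lambda)^2\phi_k^2+\lambda(1-\lambda)(\phi_k^2-\phi_{k-1}^2)+\lambda(\phi_k-\phi_{k-1})^2,$$

which is the identity behind Hardy's inequality with geometric weights.

Let $K\ge0$ be any integer. On the left of (9), keep the terms with $k\le K$. On the right, apply (8) to the terms with $k\le K$. After division by $\lambda(1-\lambda)$,

$$2B_0^2+\phi_K^2-\phi_0^2+\frac1{1-\lambda}\sum_{k=1}^K\Big[(\phi_k-\phi_{k-1})^2-\kappa\phi_k^2\Big]\le\gamma^2\,\frac{1-\lambda}\lambda\sum_{K<k\le j}\lambda^{2k}|v_{j-k}|^2, \tag{10}$$

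where $\kappa=(\gamma^2-1)(1-\lambda)^2/\lambda$.

#### 3.1.2 Analysis up to the critical relaxation

If $\gamma\le1$, then $\kappa\le0$, and (10) with $K=j$ gives

$$2B_0^2+\phi_j^2\le\phi_0^2=(|f|+B_0)^2.$$

It follows that

$$B_0\le(1+\sqrt2)|f|,\qquad \phi_0\le(2+\sqrt2)|f|,\qquad \phi_j^2\le2|f|^2-(|f|-B_0)^2\le2|f|^2.$$

Apply (8) with $k=0$, first to $(f,f')=(v_j,g_j)$ and then to $(f,f')=(g_j,v_j)$. This compares the two residuals. Applying it with $k=j$ to $(f,f')=(v_j,v_0)$ limits their decay.

For $f=v_j$, the bound on $B_0$ also controls the gaps $\Delta_{s,j}=u_{j-\sigma(s,j)}-u_j$ between the Dirichlet data of the patches and the Global solution. Indeed $c_s=\omega\alpha(\lambda)\lambda^{D_s}\ge\omega\alpha_{\max}\lambda^{D_s}$ and $Z_{s,0}^2\ge\omega\Delta_{s,j}^T\hat S^s\Delta_{s,j}$. We have proved:

**Theorem 1.** *Let $0<\omega\le\omega_{\rm stop}$. For every load, every schedule and every $j\ge0$,*

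$$\frac{\|r_j\|}{2+\sqrt2}\le\|\rho_j\|\le(2+\sqrt2)\|r_j\|. \tag{11}$$

*Moreover,*

$$\|r_j\|\ge\frac{\lambda_*^j}{\sqrt2}\|r_0\|,\qquad \sum_s\lambda_*^{D_s}\Delta_{s,j}^T\hat S^s\Delta_{s,j}\le\frac{6}{\alpha_{\max}}\|r_j\|^2. \tag{12}$$

*Remark 1.* The proof uses the linearity of a patch only through the bound $w^TH_s(x-x')\le|w|_s|x-x'|_s$ on the variation of its reaction. Theorem 1 therefore also holds for nonlinear patches with a continuous symmetric tangent between $0$ and $\hat S^s$.

### 3.2 Optimality proof of the threshold

We now fix a problem and construct wrong stops just above its threshold. We assume:

> **(ND)** The function $\alpha$ is differentiable at $\lambda_*$.

This holds if $\alpha(\lambda_*)$ is a simple eigenvalue. It also holds, whatever the multiplicity, if all $D_s$ are equal.

#### 3.2.1 Tools for the optimality study

Take the steady schedule and put $x_j=x_0$ for $j<0$. Both $(x_j)$ and $(v_j)$ solve

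$$y_{j+1}=y_j-\sum_sH_sy_{j-D_s},\qquad j\ge0. \tag{13}$$

As in [2], let $C$ be the block companion matrix that advances the history $(y_j,\dots,y_{j-D})$. Let $T$ extract the first block. Then $v_j=\Phi_jv_0$ with $\Phi_j=TC^jT^T$, and

$$\sum_{j\ge0}\Phi_jt^j=P(t)^{-1},\qquad P(t)=(1-t)I+\sum_st^{D_s+1}H_s .$$

In particular, each $\Phi_j$ is symmetric. It is continuous in $\omega$ and equals $I$ at $\omega=0$. By (12), its eigenvalues have modulus at least $\lambda_*^j/\sqrt2$ for $0<\omega\le\omega_{\rm stop}$. They cannot change sign, so

$$\Phi_j\succeq\frac{\lambda_*^j}{\sqrt2}I\qquad\text{at }\omega=\omega_{\rm stop}. \tag{14}$$

We use three classical results.

- **Rellich's theorem** [11]. For real $t$, one can write $P(t)=\sum_{i=1}^n\pi_i(t)w_i(t)w_i(t)^T$ with analytic eigenvalues $\pi_i$ and analytic orthonormal eigenvectors $w_i$.
- **Linearization** [12]. The pencil $I-tC$ is equivalent to $\operatorname{diag}(P(t),I)$. The nonzero eigenvalues of $C$ are thus the inverses of the zeros of $\det P$. For a real zero $t_0$, the sizes of the Jordan blocks of $1/t_0$ are the orders of the zeros of the $\pi_i$ at $t_0$. The eigenvectors are $(w,t_0w,\dots,t_0^Dw)$ with $w\in\ker P(t_0)$.
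- **Pringsheim's theorem** [13]. A power series with nonnegative coefficients and finite radius of convergence $R>0$ is singular at $t=R$.

#### 3.2.2 Spectrum at the critical relaxation

Here $\omega=\omega_{\rm stop}$ and $t_*=1/\lambda_*$. By (2), $P(t_*)\preceq0$, and its kernel $\mathcal N$ has dimension $d\ge1$. For a complex unit vector $w$, write

$$q_w(t)=w^*P(t)w=1-t+\sum_sh_st^{D_s+1},\qquad h_s=w^*H_sw\ge0.$$

*Zeros in the disc $|t|\le t_*$.* Since $q_w(0)=1$ and $q_w(t_*)\le0$, the polynomial $q_w$ has a smallest positive zero $t_0\le t_*$. It factors as

$$q_w(t)=(t_0-t)(1-\psi(t)),\qquad \psi(t)=\sum_sh_s\frac{t^{D_s+1}-t_0^{D_s+1}}{t-t_0}.$$

The polynomial $\psi$ has nonnegative coefficients, and $\psi(0)<1$. Also $\psi(t_*)\le1$: this follows from $q_w(t_*)\le0$ if $t_0<t_*$, and from $q_w>0$ on $[0,t_*)$ if $t_0=t_*$. If $\psi$ is not constant, its linear coefficient is positive. In all cases, $\operatorname{Re}\psi(t)<1$ for $|t|\le t_*$, $t\ne t_*$.

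Apply this to a null vector of $P(t)$. Every zero of $\det P$ in the disc, other than $t_*$, is then real and lies in $(0,t_*)$. At such a zero, $P'$ is negative definite on $\ker P$. Since $\pi_i'=w_i^TP'w_i$, each $\pi_i$ has at most one zero in $(0,t_*)$. That zero is simple, and $\pi_i$ is negative between it and $t_*$.

*The zero $t_*$.* Let $w\in\mathcal N$ be a unit vector. For $0<\lambda<1$,

$$\lambda\,q_w(1/\lambda)\le\omega_{\rm stop}\,\alpha(\lambda)-(1-\lambda).$$

Both sides vanish at $\lambda_*$. The right side is nonnegative, so by (ND) its derivative vanishes there. The left side touches it from below, hence $q_w'(t_*)=0$.

Therefore $q_w(t)=(t-t_*)^2Q(t)$, where $Q$ is the divided difference of $q_w$ at $t_*,t_*,t$. The coefficients of $q_w$ of degree at least two are nonnegative, so those of $Q$ are nonnegative. Since $Q(0)=t_*^{-2}$,

$$q_w(t)\ge(1-t/t_*)^2\qquad\text{for }t\ge0,\ w\in\mathcal N,\ |w|=1. \tag{15}$$

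Near $t_*$, the $d$ eigenvalues $\pi_i$ that vanish at $t_*$ are the $d$ largest. By (15) and the min-max principle, they are at least $(1-t/t_*)^2$ there. Each of them thus has a zero of order exactly two at $t_*$, and no zero in $(0,t_*)$. The other $n-d$ go from $1$ to a negative value, and have exactly one zero in $(0,t_*)$.

The spectrum of $C$ therefore splits into three groups:

- $n-d$ *slow* eigenvalues, counted with multiplicity, which are real, semisimple and larger than $\lambda_*$;
- the *central* eigenvalue $\lambda_*$, with $d$ Jordan blocks of size two;
- *fast* eigenvalues, of modulus smaller than $\lambda_*$.

*Independence of the modes.* Let $\mu_l$ be the distinct slow eigenvalues, and $\mathcal N_l=\ker P(1/\mu_l)$. Then

$$\mathbb R^n=\mathcal N\oplus\bigoplus_l\mathcal N_l. \tag{16}$$

Indeed, the dimensions add up to $n$. If a unit vector $\ell$ were orthogonal to all these spaces, the rational function

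$$\ell^TP(t)^{-1}\ell=\sum_i\frac{(\ell^Tw_i(t))^2}{\pi_i(t)}$$

would have no pole in $|t|\le t_*$. This would give $\ell^T\Phi_j\ell=o(\lambda_*^j)$, contrary to (14).

For $\omega$ near $\omega_{\rm stop}$, the three groups remain separated in modulus. Their spectral projectors $\Pi_{\rm sl},\Pi_{\rm ce},\Pi_{\rm fa}$ are real and continuous in $\omega$.

#### 3.2.3 Analysis above the critical relaxation

*The assembled residual can vanish.* We claim that for every $\omega>\omega_{\rm stop}$ close enough to $\omega_{\rm stop}$, some $\Phi_j$ has a negative eigenvalue. Otherwise, there is a sequence $\omega_m\downarrow\omega_{\rm stop}$ along which all the $\Phi_j$ are positive semidefinite.

The matrix $T\Pi_{\rm sl}$ has rank at most $n-d<n$. Choose a unit vector $\ell_m$ with $\ell_m^TT\Pi_{\rm sl}=0$ at $\omega_m$, and pass to a subsequence with $\ell_m\to\ell$. The sequence $j\mapsto\ell_m^T\Phi_j\ell_m$ has only a central part and a fast part, and the same holds in the limit. In the limit, (14) shows that the central part is nonzero for some $j$. By continuity, it is nonzero for that $j$ when $m$ is large.

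For large $m$, the poles of $\ell_m^TP(t)^{-1}\ell_m$ nearest to the origin are thus inverses of central eigenvalues. By Pringsheim's theorem, one of them is a positive real number $t_m$. So $P(t_m)$ is singular at $\omega_m$, and $t_m\to t_*$.

On the other hand, $P(t)$ increases strictly with $\omega$ for $t>0$. By (15), $P(t_m)$ is positive definite on $\mathcal N$, so it has at least $d$ positive eigenvalues. By continuity it has $n-d$ negative eigenvalues for large $m$. It is therefore invertible, and this contradiction proves the claim.

By (14) and the intermediate value theorem, some $\Phi_j$ is singular at relaxations arbitrarily close above $\omega_{\rm stop}$. We obtain a new sequence $\omega_m\downarrow\omega_{\rm stop}$, and for each $m$ a load with $v_0\ne0$, such that $v_j=0$ at some iteration. Let $j_m$ be the first such iteration. By (14) and continuity, $j_m\to\infty$.

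*The iterate is not the solution.* Suppose that $x_{j_m}=0$ for infinitely many $m$. Then $x_{j_m+1}=0$ as well. Normalize $|x_0|=1$, and let $X_j=(x_j,\dots,x_{j-D})=C^jX_0$.

At $\omega_{\rm stop}$, a nonzero constant history $X_0$ cannot belong to the fast subspace, because of (12). By compactness, $|(I-\Pi_{\rm fa})X_0|$ is bounded below by a positive constant for $|x_0|=1$ and $\omega$ near $\omega_{\rm stop}$. Choose $\beta_1<\beta_2<\lambda_*$ above the moduli of the fast eigenvalues. Cauchy's formula on the circles of radii $\beta_1$ and $\beta_2$ gives positive constants, uniform near $\omega_{\rm stop}$, such that

$$|\Pi_{\rm fa}X_j|\le c\,\beta_1^j,\qquad |(I-\Pi_{\rm fa})X_j|\ge c'\beta_2^j.$$

Hence $X_{j_m}/|X_{j_m}|$ has a limit point $X\ne0$ in the sum of the slow and central subspaces at $\omega_{\rm stop}$. The sequence $y_i=TC^iX$ satisfies $y_0=y_1=0$. By Section 3.2.2, it has the form

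$$y_i=\sum_l\mu_l^i\,\xi_l+\lambda_*^i\,(i\xi+\xi'),\qquad \xi_l\in\mathcal N_l,\quad \xi\in\mathcal N.$$

Projecting $y_0=y_1=0$ onto $\mathcal N$ along (16) gives $\xi=0$. The central component of $X$ then lies in the eigenspace of $\lambda_*$, so $\xi'\in\mathcal N$. Now $y_0=0$ and (16) give $\xi'=0$ and $\xi_l=0$ for all $l$. Eigenvectors are determined by their first block, so $X=0$, a contradiction. We have proved:

**Theorem 2.** *Fix any problem and delay bounds satisfying (ND). There is a sequence of relaxations $\omega_m>\omega_{\rm stop}$ tending to $\omega_{\rm stop}$, and for each of them a load and an index $j_m$, such that under the steady schedule*

$$r_j\ne0\ \text{ for }j<j_m,\qquad r_{j_m}=0,\qquad \rho_{j_m}\ne0.$$

*For every small enough tolerance, the algorithm then stops at $j_m$ with the same nonzero error. In particular, no bound $\|\rho_j\|\le c(\omega)\|r_j\|$, valid for all loads and schedules, holds on an interval $0<\omega\le\bar\omega$ with $\bar\omega>\omega_{\rm stop}$, in any norm.*

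*Remark 2.* Assumption (ND) cannot simply be dropped. Take $S^G=I$, $\hat S^0=\operatorname{diag}(1,0)$, $\hat S^1=\operatorname{diag}(0,\frac14)$, $D_0=0$ and $D_1=1$. Then $\alpha(\lambda)=\max(1,\frac1{4\lambda})$ has a corner at $\lambda_*=\frac14$, and $\omega_{\rm stop}=\frac34$. The two unknowns are decoupled and the first is never delayed. Theorem 1 applied to the second gives (11) up to $\omega=1$.

### 3.3 Implementation details

The norm used in Theorem 1 is a by-product of the next Global solve, since $\|r_j\|^2=r_j^T(u_{j+1}-u_j)/\omega$.

The threshold can be bounded from local information. Write $S^G=\sum_sS^{G,s}$ as the sum of the contributions of the Global subdomains. If $\hat S^s\preceq\alpha_sS^{G,s}$ for each $s$, then

$$\omega_{\rm stop}\ge\max_{0<\lambda<1}\ \min_s\frac{(1-\lambda)\lambda^{D_s}}{\alpha_s}.$$

Larger relaxations can be used with a modified test. For every $\omega>0$, (4) gives

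$$\|\rho_j\|\le\|r_j\|+\omega\alpha_{\max}\sum_{k=1}^{\min(D,j)}\|r_{j-k}\|. \tag{17}$$

It is therefore always safe to require $D+1$ consecutive small residuals. The next section shows that $D$ of them are not enough.

## 4 Applications

In this section all the delay bounds equal $D$, and we write $a=\omega\alpha_{\max}$. The threshold is $a=a_D$.

### 4.1 Simple 1D test-case

Consider heat conduction in the bar $(-1,1)$, with zero temperature at both ends. The Global model has unit conductivity. The patches $(-1,0)$ and $(0,1)$ have conductivities $\nu_1$ and $\nu_2$. There is one interface unknown, and

$$S^G=2,\qquad \hat S^s=\nu_s,\qquad \alpha_{\max}=\tfrac12(\nu_1+\nu_2).$$

Take first a unit source, $\nu_1=\frac25$, $\nu_2=\frac45$, $D=1$ and $\omega=1$. Condition (6) holds, so the iteration converges to $\hat u=\frac56$ for every schedule. The assembled residual is $r_j=1-\sum_s\nu_su_{j-\sigma(s,j)}$. One schedule gives:

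| $j$ | $u_j$ | datum of patch 1 | datum of patch 2 | $r_j$ |
|---|---|---|---|---|
| 0 | 0.5 | 0.5 | 0.5 | 0.4 |
| 1 | 0.7 | 0.5 | 0.5 | 0.4 |
| 2 | 0.9 | 0.7 | 0.9 | 0 |

Iteration 1 reuses both reactions, which is allowed by (1) and by the no-wait implementation of [2]. However small the tolerance, the algorithm stops at $j=2$. The patches still carry 40% and 20% of the initial submodeling error.

The same mechanism works for every $a>a_D$. Under the steady schedule, $x_j=y_jx_0$, where

$$y_{j+1}=y_j-ay_{j-D},\qquad y_j=1\ \text{ for }j\le0. \tag{18}$$

The numbers $y_{-D},y_{1-D},\dots$ are the Taylor coefficients of $1/(1-t+at^{D+1})$. For $a>a_D$, this function has no positive pole. By Pringsheim's theorem there is a first index $J$ with $y_J<0$, in agreement with [7]. The first nonpositive term is followed by a negative one, so $y_i>0$ for $i\le J-2$. Hence $r_j\ne0$ for $j<J$ whenever $r_0\neq0$.

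If $y_{J-1}>0$, choose positive conductivities with $\nu_1+\nu_2=2\alpha_{\max}$ and

$$\nu_1y_{J-1}+\nu_2y_J=0.$$

From iteration $J$ to iteration $J+D-1$, let patch 1 contribute its reaction to $u_{J-1}$, and patch 2 its reaction to $u_J$. If $y_{J-1}=0$, take equal conductivities and let both patches use $u_{J-1}$. This second case occurs for only countably many $a$, because each $y_j$ is a nonzero polynomial in $a$.

In both cases the delays are at most $D$, the residual is zero during these $D$ iterations, and the iterate stays at $x_J\ne0$. We have proved:

**Theorem 3.** *Let $D\ge1$, and let $\omega,\alpha_{\max}>0$ satisfy $\omega\alpha_{\max}>a_D$. There are a two-patch bar with this value of $\alpha_{\max}$ and a schedule with delays at most $D$ such that, for every load with $r_0\ne0$, we have $r_j=0$ and $\rho_j\ne0$ during $D$ consecutive iterations. The reactions of each patch arrive in order. Except for countably many values of $\omega\alpha_{\max}$, both Fine solutions are wrong as well.*

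*Remark 3.* A steady schedule with large delays has several messages in transit for each patch. Forbidding this gains little in the worst case. Let both patches solve one problem at a time, in $\tau$ iterations each, so that $D=2\tau-1$. The iterates $x_{i\tau}$ then follow (18) with delay 1 and coefficient $a\tau$. If $a\tau>\frac14$, the construction above gives a wrong stop, using at most one immediate answer from patch 2. The resulting limit $a=1/(2D+2)$ is smaller than $\frac{\mathrm e}2a_D$.

### 4.2 Size of the error at a premature stop

One may hope to exceed the threshold safely when the tolerance is not too small. Let $\mathcal E_j$ be the largest of $\|\rho_j\|$ and the $\|\rho_{j-\sigma(s,j)}\|$. It measures the data from which the current Global and Fine solutions were computed. For $\delta>0$, let $\eta_D(\delta)$ be the infimum of the $\eta\ge0$ such that

$$\mathcal E_j\le5\|r_j\|+\eta\|r_0\|$$

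for all problems with $a=(1+\delta)a_D$, all loads, all schedules with delays at most $D$, and all $j$. We estimate $\eta_D(\delta)$ for fixed $D$ and $\delta\to0$, with $\lambda=D/(D+1)$ and $\gamma=1+\delta$.

*A bound on the residuals.* By (7), $a(2D+1)\le1$ for small $\delta$. Write $|w|_H^2=w^THw$. If $0\preceq Y\preceq H\preceq aI$, then $|Yw|_H^2\le a|Yw|^2\le a^2|w|_H^2$. From $g_{i+1}=g_i-Hv_i$ and (4),

$$|g_{i+1}|^2-|g_i|^2\le-(2-a)|v_i|_H^2+a\sum_{k=1}^D\big(|v_i|_H^2+|v_{i-k}|_H^2\big).$$

Summation gives $|g_i|\le|g_0|=|v_0|$. Since $aD\le\frac12$, induction on (4) gives $|v_i|\le2|v_0|$ for all $i$.

*Upper bound.* We use (10) with $f=v_j$. Its right side is at most $2\gamma^2\lambda^{2K}|v_0|^2$. Define $\theta\in(0,\pi)$ by $4\sin^2(\theta/2)=\kappa$, so that

$$\theta\sim\sqrt{\frac{2\delta}{D(D+1)}}.$$

Put $M=\lfloor\pi/\theta\rfloor$ and $K=M-8(D+1)$, which is positive for small $\delta$. Extend $\phi_0,\dots,\phi_K$ linearly to zero over $4(D+1)$ steps on each side.

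The discrete Wirtinger inequality [14] states that a sequence vanishing at both ends of an interval of $M$ steps satisfies

$$\sum(\phi_k-\phi_{k-1})^2\ge4\sin^2\!\Big(\frac\pi{2M}\Big)\sum\phi_k^2.$$

This constant is at least $\kappa$. The two extensions contribute $(1-\lambda)(\phi_0^2+\phi_K^2)/4$ to the sum of squared differences. Hence the left side of (10) is at least $2B_0^2-\frac54\phi_0^2$.

Also $\phi_0^2\le4|f|^2+\frac43B_0^2$, that is, $2B_0^2\ge\frac32\phi_0^2-6|f|^2$. Therefore

$$\phi_0^2\le24|v_j|^2+8\gamma^2\lambda^{2K}|v_0|^2.$$

Each $g_i$ with $\max(0,j-D)\le i\le j$ is admissible at iteration $j$, so $\omega\mathcal E_j\le\phi_0$ by (8). Thus

$$\eta_D(\delta)\le\sqrt8\,\gamma\lambda^K,\qquad K\sim\pi/\theta.$$

*Lower bound.* For the bar of Theorem 3, $r_J=0$ and $\mathcal E_J=\max(|y_{J-1}|,|y_J|)\|r_0\|$. With $\chi(z)=z^{D+1}-z^D+a$ and a contour enclosing its roots,

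$$y_j=\frac1{2\pi\mathrm i}\oint\frac{z^{j+2D}}{\chi(z)}\,dz.$$

At $\delta=0$, $\lambda$ is a double root with $\chi''(\lambda)=D\lambda^{D-2}>0$. The other roots have smaller modulus, by Section 3.2.2 with $n=d=1$. For small $\delta>0$, Taylor expansion shows that the double root splits into $R\,\mathrm e^{\pm\mathrm i\vartheta}$, with $R\to\lambda$ and $\vartheta\sim\theta$. Taking the two residues gives, uniformly for small $\delta$,

$$y_j=R^j\Big(A_\delta\frac{\sin(j\vartheta+\varphi_\delta)}{\sin\vartheta}+O(\beta^j)\Big),$$

where $\beta<1$, $\varphi_\delta=O(\vartheta)$, and $A_\delta$ has a positive limit.

It follows that $J\le\pi/\vartheta+O(1)$. Also $J\to\infty$, since all $y_j$ are positive at $\delta=0$ by (14). Of two consecutive sines in this formula, one has modulus at least $\sin(\vartheta/2)$. Hence $\eta_D(\delta)\ge cR^J$ with $c>0$ independent of $\delta$. The two bounds have the same exponential order, which proves:

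**Theorem 4.** *For fixed $D\ge1$ and $\delta\downarrow0$,*

$$\eta_D(\delta)=\exp\Big(-\frac{c_D+o(1)}{\sqrt\delta}\Big),\qquad c_D=\pi\sqrt{\frac{D(D+1)}2}\,\ln\Big(1+\frac1D\Big).$$

*The lower bound is attained by two-patch bars, at an iteration where the assembled residual is exactly zero.*

*Remark 4.* We have $c_1=\pi\ln2$ and $c_D\to\pi/\sqrt2$. For a relative tolerance $\varepsilon\to0$, the worst-case safe excess over the threshold is $\delta\sim c_D^2/\ln^2\varepsilon$. For $\varepsilon=10^{-8}$, this leading term is below 2%.

## 5 Conclusion

The protocol-free stopping test of the asynchronous Global/Local coupling has been justified for symmetric positive definite problems with bounded delays, up to the relaxation (2). Under (ND), this range is the largest possible interval for each individual problem, and it covers at most half of the interval of convergence. Beyond it, checking $D+1$ consecutive residuals restores a guarantee, and in general $D$ do not suffice.

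The wrong stops constructed here use particular loads or schedules. They do not imply that the computations reported in [2] stopped prematurely. The exact threshold for patches that handle one problem at a time remains open; Theorem 1 and Remark 3 determine its worst-case value within a factor $\mathrm e/2$ for odd $D$.

## References

[1] L. Gendre, O. Allix, P. Gosselet, F. Comte. Non-intrusive and exact global/local techniques for structural problems with local plasticity. *Comput. Mech.* 44, 2009.

[2] A. El Kerim, P. Gosselet, F. Magoulès. Asynchronous global-local non-invasive coupling for linear elliptic problems. arXiv:2211.13073, 2022.

[3] S. A. Savari, D. P. Bertsekas. Finite termination of asynchronous iterative algorithms. *Parallel Comput.* 22, 1996.

[4] F. Magoulès, G. Gbikpi-Benissan. Distributed convergence detection based on global residual error under asynchronous iterations. *IEEE Trans. Parallel Distrib. Syst.* 29, 2018.

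[5] Q. Zou, F. Magoulès. Convergence detection of asynchronous iterations based on modified recursive doubling. arXiv:1907.01201, 2019.

[6] G. Gbikpi-Benissan, F. Magoulès. Protocol-free asynchronous iterations termination. *Adv. Eng. Softw.* 146, 2020.

[7] L. H. Erbe, B. G. Zhang. Oscillation of discrete analogues of delay equations. *Differential Integral Equations* 2, 1989.

[8] R. D. Driver. Linear differential systems with small delays. *J. Differential Equations* 21, 1976.

[9] R. J. Duffin. A minimax theory for overdamped networks. *J. Rational Mech. Anal.* 4, 1955.

[10] H. R. Feyzmahdavian, M. Johansson. Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees. arXiv:2109.04522, 2021.

[11] T. Kato. *Perturbation Theory for Linear Operators*, Chapter II. Springer, 1966.

[12] I. Gohberg, P. Lancaster, L. Rodman. *Matrix Polynomials*. SIAM, 2009.

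[13] P. Flajolet, R. Sedgewick. *Analytic Combinatorics*, Theorem IV.6. Cambridge University Press, 2009.

[14] K. Fan, O. Taussky, J. Todd. Discrete analogs of inequalities of Wirtinger. *Monatsh. Math.* 59, 1955.
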